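# INFORMATION ORDERS OF SELECTIVE PREFERENCE FEEDBACK OVER ANALYTIC GROWTH CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How flexible can a response mechanism be before a preference stops being learnable from one protocol? We answer this for classes defined by a growth envelope in the complex plane. Scores are equally spaced in a bounded interval, or fill it. The latent log-density and the response logit are both unknown and obey the envelope, and the sign of the logit at the neutral score is known with a margin. No instrument or pilot is used.

For continuous scores, a rule correct on the whole class exists exactly when all admissible logits are entire. For every envelope of at least linear growth, one effective degree, evaluated at a radius of order $1/\Delta$, determines up to constant factors both the number of scores and the exponent of the worst-case sample size at gap $\Delta$. For entire classes of order $\varrho$ we also find exact exponents at interior instances. If the true logit has degree $m>\varrho$ and there are at least $\log(1/\Delta)$ scores, the sample complexity is $\Delta^{-2(m+\varrho)/(m-\varrho)+o(1)}\log(1/\delta)$. If $m\le\varrho$, it is superpolynomial. One sequential rule attains all the upper bounds, with no claim of computational efficiency. The main tool is a stable form of the Picard–Borel theorem.

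## 1 INTRODUCTION

When the decision to report a judgment depends on the judgment, a change in reporting can imitate a change in preference. Anonymous (2027) analyzes two extremes. In the first, the latent law is a known exponential tilt, the response logit is a polynomial of degree $r$, and true response is independent of the score. With at least $r+2$ scores, the information about the preference sign then has order $\Delta^{2(r+1)}$. In the second, the mechanism is unrestricted, and any two positive latent laws can be masked. That paper proves sample-size lower bounds only. It leaves open whether learning survives an infinite-dimensional nuisance, and what would replace $r$.

The answer lies off the real axis. To hide a tilt $e^{\epsilon y}$, an alternative must multiply the response probability by approximately that factor. A constant probability then reaches one at a distance of order $1/\epsilon$, whereas the logistic function of a holomorphic logit never equals one. The cost of learning depends on how well the nuisance class can imitate this remote singularity.

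We proceed in three steps. *First*, we prove a continuation theorem: if two observed laws are close enough, their latent log-densities stay within a constant of each other on a large complex disc. *Second*, we derive the support–nuisance phase diagram for every growth envelope, with upper bounds uniform over all true models. *Third*, for entire classes of finite order, we compute the information order at each fixed interior response mechanism. It is usually fractional, and it improves as the degree of the true mechanism increases.

Several neighboring results should be distinguished from ours. Singular rates in parametric selection models are studied by Rotnitzky et al. (2000) and, uniformly, by Song (2026). Miao et al. (2016) obtain identification without instruments for normal outcomes. Ma et al. (2024) obtain logarithmic rates for nonparametric mechanisms by using Gaussian tails. Here the scores are bounded and neither component needs to be parametric. Exact identification for entire functions follows quickly from Borel (1897). Our contribution is the stability estimate and the resulting sample complexities. Appendix A gives further comparisons.

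## 2 Complete experiment and stable continuation

For $2\le J<\infty$, let $\omega$ be uniform on the scores $-1+(2j-1)/J$, $1\le j\le J$. For $J=\infty$, let it be uniform on $[-1,1]$. A model $\theta=(f,q)$ has latent density, answered density and preference

$$p_f=\frac{e^f}{\int e^f\,d\omega},\qquad P_\theta=p_f\,\sigma(q),\qquad \mu(f)=\int y\,p_f\,d\omega,$$

where $\sigma(x)=1/(1+e^{-x})$. The remaining mass is the observed nonresponse symbol $\perp$. Observations are independent, and the decision is the sign of $\mu$.

**Growth classes.** An *envelope* is a nondecreasing function $M:[1,\infty)\to[1,\infty]$ with $M(1)<\infty$ and $M(t)\ge t$. Write $\|h\|_t=\max_{|z|\le t}|h(z)|$, taking also the maximum over components when $h$ is a vector. Let $\mathcal E(M)$ consist of the real functions on $[-1,1]$ that, whenever $M(t)<\infty$, extend holomorphically to a neighborhood of $|z|\le t$ with $\|h\|_t\le M(t)$.

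Fix $a\ne0$ and envelopes $M_1\le M_2$ with $M_2(1)\le B$. The model class is

$$\mathcal M=\{(f,q):\ f\in\mathcal E(M_1),\ q-a\in\mathcal E(M_2),\ |q(0)-a|\le |a|/2\}.\tag{1}$$

The last condition fixes the sign of $q(0)$. Some such anchor is needed, because $e^{uy}\sigma(-2uy)=e^{-uy}\sigma(2uy)$. A linear $M_1$ and a power $M_2$ give the model of Anonymous (2027) with uniform base weights.

The *effective degree* at radius $R\ge1$ is

$$k(R)=\inf_{t>R}\frac{\log M_2(t)}{\log(t/R)}\in[1,\infty].\tag{2}$$

Thus the monomial $(y/R)^j$ belongs to $\mathcal E(M_2)$ exactly when $j\le k(R)$. There are three basic examples.

- If $M_2(t)=Bt^r$, then $k(R)=r$.
- If $\log M_2(t)\asymp t^\varrho$ with $\varrho>0$, then $k(R)\asymp R^\varrho$.
- If $M_2$ is infinite beyond $R_\infty$, then $k(R)=\infty$ for $R\ge R_\infty$.

**Rules and information.** Throughout, $0<\delta\le1/4$. A rule with stopping time $\tau$ is *$\delta$-sound* if, at every model with $\mu\ne0$, it stops with the wrong sign with probability at most $\delta$. It is *$\delta$-correct* if it also stops almost surely at all these models.

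Code $\perp$ as the number 2, and let $d$ be the Kolmogorov distance between complete laws. Taking infima over models in $\mathcal M$ with the strictly opposite sign, put

$$I(\theta)=\inf D_{\rm KL}(\theta\,\|\,\tilde\theta),\qquad D(\theta)=\inf d(\theta,\tilde\theta).$$

Pinsker's inequality gives $I\ge2D^2$.

The *band rule* inspects the empirical law at times $2^j$, $j\ge1$. It returns $+$ if the distance from this law to the negative models exceeds

$$r_j=\{2^{-j-1}\log(4j^2/\delta)\}^{1/2}.$$

Otherwise it returns $-$ if the distance to the positive models exceeds $r_j$, and continues if neither test succeeds. This rule is $\delta$-sound. Appendix B shows that, for every $\delta$-sound rule,

$$\mathbb E_\theta\tau\ge \frac{c\log(1/\delta)}{I(\theta)},\qquad
\mathbb E_\theta\tau_{\rm band}\le C\,\frac{\log(1/\delta)+\log\log(3/D(\theta))}{D(\theta)^2}.\tag{3}$$

The task is therefore to bound $D$ from below and $I$ from above.

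**Theorem 1 (A: Stable continuation).** There is a constant $C_A\ge1$, depending only on $a$ and $B$, with the following property. Let $R\ge2$, $k=k(50R)<\infty$ and $J\ge C_Ak$. Then, for all $\theta,\tilde\theta\in\mathcal M$,

$$d(\theta,\tilde\theta)\le R^{-C_Ak}\quad\Longrightarrow\quad
\|\log p_f-\log p_{\tilde f}\|_R+\|q-\tilde q\|_R\le C_A.\tag{4}$$

The bound $C_A$ does not depend on $M_2(R)$, which may be arbitrarily large. To see the structure, put

$$g_1=\log p_f-\log p_{\tilde f},\qquad g_2=g_1+q-\tilde q,\qquad \phi_i=e^{g_i}-1.$$

The discrepancy between the observed laws is a sum of four exponentials:

$$F:=p_f\left(\frac1{P_{\tilde\theta}}-\frac1{P_\theta}\right)
=e^{g_1}-1+e^{g_2-q}-e^{-q}=\phi_1+e^{-q}\phi_2.\tag{5}$$

The available bound on $F$ is exponential in $M_2$, so continuing $F$ directly would lose an exponential in the final exponent. The proof instead eliminates the exponentials by differentiation and continues the resulting Wronskians. This shows that $F$ stays small out to radius $2R$. Cartan's normality theorem then bounds $g_1$ and $g_2$. Appendix C gives the argument.

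## 3 Support–nuisance phase diagram for every envelope

Let $N(\Delta,\delta)$ be the infimum, over $\delta$-sound rules, of the largest expected sample size among models with $|\mu|\ge\Delta$.

**Theorem 2 (B: Effective-degree phase diagram).** There are $c,C,\Delta_0>0$, depending only on $a$ and $B$, such that the following hold on the class (1) for $0<\Delta\le\Delta_0$.

(i) If $J\le k(c/\Delta)+1$, including the case where both sides are infinite, there are models with $\mu\ge\Delta$ and $\mu\le-\Delta$ that have the same complete law. Hence $N(\Delta,\delta)=\infty$.

(ii) If $k(c/\Delta)<\infty$, then for every $J$,

$$N(\Delta,\delta)\ge c\,(c/\Delta)^{2\lfloor k(c/\Delta)\rfloor+2}\log(1/\delta).$$

(iii) If $k(C/\Delta)<\infty$ and $J\ge Ck(C/\Delta)$, the band rule gives

$$N(\Delta,\delta)\le \Delta^{-Ck(C/\Delta)}\log(1/\delta).$$

In particular, for $J=\infty$, a $\delta$-correct rule exists if and only if $M_2$ is finite everywhere, that is, if and only if every admissible logit is entire.

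For polynomial envelopes, (i) and (ii) recover the obstruction $J\le r+1$ and the exponent $2(r+1)$ of Anonymous (2027). Part (iii) shows that both have the right linear dependence on $r$, uniformly over true response mechanisms.

For $\log M_2(t)\asymp t^\varrho$, order $\Delta^{-\varrho}$ scores are necessary and sufficient. With enough scores,

$$N(\Delta,\delta)=\exp\{\Theta(\Delta^{-\varrho}\log(1/\Delta))\}\,\log(1/\delta).\tag{6}$$

The bounds do not involve $M_1$. At this precision, knowing that the latent law is a one-parameter tilt does not help in the worst case.

The lower bounds approximate the exact masking logit by a polynomial that fits under the envelope. The upper bound combines Theorem 1 with the Schwarz lemma: a function bounded on a disc of radius $R$ varies by only $O(1/R)$ across the scores. Appendix D gives the proof.

## 4 Exact information orders at a fixed mechanism

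The hard instances in Theorem 2 have a constant response logit. We now determine the cost of learning at other mechanisms, while still requiring soundness on the whole class. Take

$$M_i(t)=B_0\,t\exp(\gamma t^{\varrho_i}),\qquad B_0\ge1,\quad\gamma>0,\quad 0\le\varrho_1\le\varrho_2,\quad\varrho_2>0.\tag{7}$$

The case $\varrho_1=0$ is the exponential-tilt family. For any envelopes, call $(f,q)$ *interior* if

$$2f\in\mathcal E(M_1),\qquad 2(q-a)\in\mathcal E(M_2),\qquad |q(0)-a|\le|a|/4.$$

**Theorem 3 (C: Instance-wise information orders).** Assume (7). Fix $q$, and let $m$ be its degree, with $m=\infty$ if $q$ is not a polynomial. Let $\theta=(f,q)$ be interior with $\mu(f)=\Delta\downarrow0$. Both $f$ and $J$ may vary with $\Delta$. Constants may depend on $q$ and the class.

(i) If $m>\varrho_2$ and $J\ge\log(1/\Delta)$, then

$$I(\theta)=\Delta^{2s+o(1)},\qquad D(\theta)=\Delta^{s+o(1)},\qquad
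s=1+\frac{\varrho_1}{m-\varrho_1}+\frac{\varrho_2}{m-\varrho_2},\tag{8}$$

where $s=1$ for $m=\infty$. Every $\delta$-sound rule needs $\Delta^{-2s+o(1)}\log(1/\delta)$ samples in expectation, and the band rule attains this without knowing $m$ or $\Delta$.

(ii) If $m\le\varrho_2$, put $R_\Delta=\log^{1/m}(1/\Delta)$ for $m\ge1$ and $R_\Delta=1/\Delta$ for $m=0$. For small $\Delta$ and $J\le cR_\Delta^{\varrho_2}$, the model has an exact alias with the opposite sign. For $J\ge CR_\Delta^{\varrho_2}$,

$$\log\frac1{I(\theta)}\asymp\log\frac1{D(\theta)}\asymp R_\Delta^{\varrho_2}\log R_\Delta.\tag{9}$$

Each unknown function contributes its own term to (8). When both have order $\varrho$, the information order is $2(m+\varrho)/(m-\varrho)$. For $\varrho=2$, true logits of degrees $3,4,5,6$ give orders $10,\ 6,\ 14/3,\ 4$.

**Proof mechanism.** By (5), an alternative is hard to detect when $-\phi_1/\phi_2$ approximates $e^{-q}$ well. For $\varrho_2<m<\infty$, Padé approximants supply such alternatives, and the two envelopes limit the degrees of their numerator and denominator. Conversely, the Wronskian of $\phi_1$ and $e^{-q}\phi_2$ cannot have substantial cancellation once the oscillation of $\operatorname{Re}q$ is much larger than $\log(1/\Delta)$. Hadamard's three-circles theorem carries that lower bound back to the score interval and gives the same exponent. Appendix E proves both directions.

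## 5 What sets the information order?

The order depends on the growth allowed by the class and on the growth of the true mechanism.

| Class | True logit | Number of scores | Sample size divided by $\log(1/\delta)$ |
|---|---|---|---|
| Degree $r$ | worst case | $\Theta(r)$ | $\Delta^{-\Theta(r)}$ |
| Entire, order $\varrho$ | not a polynomial | $\ell$ suffice | $\Delta^{-2+o(1)}$ |
| Entire, order $\varrho$ | degree $m>\varrho$ | $\ell$ suffice | $\Delta^{-2(m+\varrho)/(m-\varrho)+o(1)}$ |
| Entire, order $\varrho$ | degree $1\le m\le\varrho$ | $\Theta(\ell^{\varrho/m})$ | $\exp\Theta(\ell^{\varrho/m}\log\ell)$ |
| Entire, order $\varrho$ | constant, or worst case | $\Theta(\Delta^{-\varrho})$ | $\exp\Theta(\Delta^{-\varrho}\ell)$ |
| Finite radius | worst case | none suffices | infinite |

Table 1: Small-gap behavior for $M_1=M_2$, with $\ell=\log(1/\Delta)$. Rows with a fixed logit assume (7) and an interior model.

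### 5.1 Scope and design implications

A finite-dimensional response model is not needed for learning from one protocol. Finer scales are needed, however: for the classes (7), no fixed number of scores resolves all small gaps. Score-independent response is among the hardest cases, because it is difficult to certify that selection is absent.

The results require the logistic link, the anchor, and a correctly specified envelope. They are sensitive to misspecification. Each near-alias constructed below becomes exact after its logit is changed by $O(\max|F|)$ on the scores. Together with the cost (6), this is a reason to use a valid second protocol when one is available.

We do not determine the constants in the exponents of (6) and (9), or the sharp number of scores in Theorem 3(i). The band rule involves a nonconvex optimization, and we give no running-time bound.

## REFERENCES

Anonymous. Selective preference feedback changes the information order. Submission to ICLR, 2027.

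G. A. Baker and P. Graves-Morris. *Padé Approximants*, second edition. Cambridge University Press, 1996.

É. Borel. Sur les zéros des fonctions entières. *Acta Mathematica*, 20:357–396, 1897.

H. Cartan. Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. *Annales scientifiques de l'École Normale Supérieure*, 45:255–346, 1928.

A. Eremenko. Value distribution and potential theory. arXiv:math/0304332, 2003.

A. Eremenko, Z. Xu, and T. Zhang. The modified Cartan conjecture. arXiv:2609.23674, 2026.

I. Ibragimov. Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes 36, 2001.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond Missing (Completely) at Random. arXiv:2410.10704, 2024.

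P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

W. Miao, P. Ding, and Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111:1673–1683, 2016.

A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6:243–284, 2000.

Z. Song. Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749, 2026.

K. Yang and Y. Wu. Exact global minimax risk near nonidentification. arXiv:2610.32546, 2026.

## A Literature positioning and claim boundary

| Source | Established there | Relation to this paper |
|---|---|---|
| Anonymous (2027) | The masking logit, its interpolation, and pointwise order $2(r+1)$. | Lemma 11 adapts this construction. The infinite-dimensional orders and the upper bounds are added here. |
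| Song (2026); Yang and Wu (2026) | Uniform rates near nonidentification at finite contact orders. | The contact order here may be fractional, or may grow with $1/\Delta$. |
| Miao et al. (2016) | Identification for normal outcomes, and a reflection ambiguity of the logistic link. | Our anchor excludes the same ambiguity. |
| Ibragimov (2001) | Estimation over analytic and entire growth classes. | We use such classes for two confounded functions. |
| Borel (1897); Cartan (1928) | Exact linear relations among zero-free holomorphic functions. | Lemma 9 is an approximate form of Borel's elimination argument. Cartan's theorem is used as stated below. |
| Eremenko et al. (2026) | The modified Cartan conjecture and a quantitative Wronskian criterion. | We start from an approximate relation at finitely many real points and relate the required accuracy to the envelope. Their results are not used. |

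## B Statistical reduction and analytic tools

In Appendices B–D, constants depend only on $a$ and $B$ unless stated otherwise. We use the notation of (5) and write $g=(g_1,g_2)$.

### B.1 Elementary bounds and proof of (3)

On $[-1,1]$, all latent and answered densities are bounded above and away from zero. So is the nonresponse probability. Hence $|F|\asymp|P_\theta-P_{\tilde\theta}|$ there, and bounding KL by $\chi^2$ gives

$$D_{\rm KL}(\theta\,\|\,\tilde\theta)\le C\max_{\operatorname{supp}\omega}|F|^2.\tag{10}$$

Both latent densities integrate to one, so $g_1$ has a zero in $[-1,1]$. Since $|\log\int e^fd\omega|\le M_1(1)$, we also have, with $C_0=6+|a|$,

$$\|g_1\|_t\le4M_1(t),\qquad \|(g,q)\|_t\le C_0M_2(t),\qquad |\mu(f)-\mu(\tilde f)|\le\|\phi_1\|_1.\tag{11}$$

For a sound rule with $\mathbb E_\theta\tau<\infty$, the change-of-measure inequality (Kaufmann et al., 2016) gives $\mathbb E_\theta\tau\cdot D_{\rm KL}(\theta\|\tilde\theta)\ge{\rm kl}(1-\delta,\delta)$ for each opposite model. This proves the first half of (3).

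The empirical law of $n$ observations is farther than $r$ from the truth with probability at most $2e^{-2nr^2}$ (Massart, 1990). The band rule therefore errs with probability at most $\sum_j\delta/(2j^2)<\delta$. Once $r_j\le D/3$, it continues past time $2^j$ with probability at most $2\exp(-2^jD^2/2)$. Summing over $j$ proves the second half.

### B.2 Interpolation and minimum modulus

**Lemma 4 (From observed laws to a disc).** Let $L\ge1$ be an integer with $J\ge16L$. If $S\ge1$, $M_2(S)<\infty$ and $1/2\le t\le S/2$, then

$$\|F\|_t\le (Ct)^L d(\theta,\tilde\theta)+2\left(\frac{t+1/8}{S-1/8}\right)^L\|F\|_S.$$

The ratio in parentheses is at most $5/7$.

*Proof.* Divide $[-1/8,1/8]$ into $2L$ equal closed intervals and keep every second one. Each has $\omega$-mass at least $1/(32L)$, and the integral of $P_\theta-P_{\tilde\theta}$ over it is at most $2d$ in modulus. By continuity, the $i$th retained interval contains a point $x_i$ with $|F(x_i)|\le CLd$. These points satisfy $|x_i-x_j|\ge|i-j|/(8L)$.

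On $|z|\le t$, the Lagrange interpolant $\Pi$ of $F$ at these points obeys

$$|\Pi(z)|\le CLd\sum_{i=1}^L\frac{(16Lt)^{L-1}}{(i-1)!\,(L-i)!}\le(Ct)^Ld.$$

Hermite's formula bounds the remainder:

$$F(z)-\Pi(z)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=S}\ \prod_{j=1}^L\frac{z-x_j}{\zeta-x_j}\ \frac{F(\zeta)}{\zeta-z}\,d\zeta.\qquad\square$$

The next estimate is classical. We include the form that we need.

**Lemma 5 (A good circle).** Let $0<t<t'<T$, and let $U_1,U_2\not\equiv0$ be holomorphic near $|z|\le T$. There is $r\in[t,t']$ such that

$$\sum_{i=1}^2\log\frac{\|U_i\|_T}{\min_{|z|=r}|U_i|}\le C\sum_{i=1}^2\log\frac{\|U_i\|_T}{\|U_i\|_t},$$

where $C$ depends only on $t/T$ and $t'/T$.

*Proof.* Consider one function $U$, and normalize so that $T=\|U\|_T=1$. Then $-\log|U|=H+\sum_wG(\cdot,w)$. Here $H\ge0$ is harmonic, $w$ runs over the zeros in the unit disc, and

$$G(z,w)=\tfrac12\log\left(1+\frac{(1-|z|^2)(1-|w|^2)}{|z-w|^2}\right).$$

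Choose $z_0$ with $|z_0|=t$ and $|U(z_0)|=\|U\|_t$. Harnack's inequality gives $H\le CH(z_0)$ on $|z|\le t'$. The formula for $G$ gives

$$\int_t^{t'}\max_{|z|=r}G(z,w)\,dr=\int_t^{t'}G(r,|w|)\,dr\le C(1-|w|)\le C'G(z_0,w).$$

Thus the average over $r$ of $-\log\min_{|z|=r}|U|$ is at most $-C\log|U(z_0)|$. Add the bounds for $U_1$ and $U_2$. $\square$

For holomorphic $U_1,U_2,\alpha$, define

$$W(U_1,U_2;\alpha)=U_1U_2'-U_1'U_2+\alpha'U_1U_2.$$

Then $W/(U_1U_2)$ is the logarithmic derivative of $e^\alpha U_2/U_1$. On a circle $|z|=r$ free of zeros of $U_1U_2$, integration gives

$$\operatorname{osc}\operatorname{Re}\alpha\le\operatorname{osc}\log|U_1/U_2|+2\pi r\max\left|\frac W{U_1U_2}\right|,\tag{12}$$

where $\operatorname{osc}$ is the maximum minus the minimum on the circle. If $\alpha=\sum\alpha_jz^j$, Fourier inversion gives

$$|\alpha_j|r^j\le\operatorname{osc}\operatorname{Re}\alpha\qquad(j\ge1).\tag{13}$$

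**Lemma 6 (Growth controlled by effective degree).** Let $k(50R)<\infty$. Suppose a holomorphic vector $h$ satisfies $\|h\|_t\le C_0M_2(t)$ whenever $M_2(t)<\infty$, and $\|h\|_{16R}\ge1$. With $K=k(50R)+\log C_0$,

$$\|h\|_{t'}\le(t'/t)^K\|h\|_t\qquad(0<t\le t'\le16R).$$

*Proof.* By the three-circles theorem, $\log\|h\|_t$ is convex in $\log t$. For $T>50R$ we have $\log(T/16R)>1$, so the chord from $16R$ to $T$ has slope at most

$$\frac{\log M_2(T)}{\log(T/50R)}+\log C_0.$$

This bounds every slope to the left of $16R$. Take the infimum over $T$. $\square$

## C Proof of Theorem 1

### C.1 Exact relations

We use the following theorem of Cartan (1928). See also Eremenko (2003).

**Theorem 7 (Cartan).** Consider a sequence of quadruples of zero-free holomorphic functions on the unit disc with $u_1+u_2+u_3+u_4=0$. Along a subsequence, the indices can be partitioned into classes with the following property. Each class $\mathcal C$ contains an index $i$ such that the ratios $u_j/u_i$, $j\in\mathcal C$, are locally uniformly bounded, and $\sum_{j\in\mathcal C}u_j/u_i\to0$ locally uniformly.

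The anchor restricts the possible partitions. Number the terms $e^{g_1},-1,e^{g_2-q},-e^{-q}$ of (5) from 1 to 4.

**Lemma 8 (Admissible partitions).** Along a sequence of pairs of models, suppose these four terms are partitioned so that the sum of each class tends to zero at $z=0$. Then there is one class, or the classes are $\{1,2\}$ and $\{3,4\}$.

*Proof.* At zero the terms are real, bounded, and bounded away from zero. This excludes singletons. Terms 1 and 3 are both positive, which excludes $\{1,3\},\{2,4\}$. The partition $\{1,4\},\{2,3\}$ would give $g_1(0)+q(0)\to0$ and $g_1(0)-\tilde q(0)\to0$. This contradicts $|q(0)+\tilde q(0)|\ge|a|$. $\square$

### C.2 Approximate relations

Let $L=L_n\to\infty$, and consider sequences of holomorphic functions on $|z|<4$, suppressing $n$. To avoid repeated subsequences, take limits along a fixed nonprincipal ultrafilter. The symbol $o(\cdot)$ and the word "eventually" refer to this ultrafilter. We use four terms.

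- $U$ is *moderate* if $\log^+\|U\|_t=o(L)$ for every $t<4$.
- $U$ is *negligible* if, for some $t,c>0$, eventually $\|U\|_t\le e^{-cL}$.
- An *exponent* is a moderate $\alpha$ with $|\alpha(z)|\le C+CL|z|$ on $|z|\le1$, for some fixed $C$.
- Exponents $\alpha,\tilde\alpha$ are *equivalent* if $\|\alpha-\tilde\alpha\|_t=o(L)$ for every $t<4$.

Moderate sequences are closed under sums, products and differentiation. Negligible sequences are closed under sums, differentiation and multiplication by moderate sequences. They are also closed under multiplication by $e^{\pm\alpha}$ for an exponent $\alpha$, as one sees by shrinking the disc.

For moderate $U$ there is a dichotomy. If $U$ is negligible, the three-circles theorem makes it exponentially small in $L$ on every disc of radius $t<4$. Otherwise $\log\|U\|_t=o(L)$ for every $0<t<4$.

**Lemma 9 (Approximate Borel lemma).** Let $\alpha_1,\dots,\alpha_p$ be pairwise inequivalent exponents, and let $U_1,\dots,U_p$ be moderate. If $H=\sum_iU_ie^{\alpha_i}$ is negligible, then every $U_i$ is negligible.

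*Proof.* We use induction on $p$. For $p=1$, multiply by $e^{-\alpha_1}$. For $p\ge2$, a negligible coefficient can be dropped, so suppose that none is negligible. The function

$$U_1H'-(U_1'+\alpha_1'U_1)H=\sum_{i\ge2}W(U_1,U_i;\alpha_i-\alpha_1)\,e^{\alpha_i}$$

is negligible. By induction, the moderate function $W=W(U_1,U_2;\alpha_2-\alpha_1)$ is negligible.

Fix $0<t<t'<T<4$. Lemma 5 gives a circle with radius in $[t,t']$ on which $\log|U_1|$ and $\log|U_2|$ are uniformly $o(L)$. On this circle $W/(U_1U_2)\to0$. By (12), the oscillation of $\operatorname{Re}(\alpha_2-\alpha_1)$ is $o(L)$. Since $(\alpha_2-\alpha_1)(0)$ is bounded, (13) gives $\alpha_2-\alpha_1=o(L)$ on every disc of radius less than $t$. As $t<4$ was arbitrary, the two exponents are equivalent, a contradiction. $\square$

### C.3 Continuation to radius $R$

Suppose Theorem 1 fails. Then for each $n$ there are envelopes, a radius $R\ge2$, a number of scores $J$ and two models such that, with $k=k(50R)$,

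$$J\ge nk,\qquad d\le R^{-nk},\qquad\|g\|_R\ge n/3.\tag{14}$$

Put $L=\lceil\sqrt n\,k\rceil$ and $K=k+\log C_0$. Then $K/L\to0$, and $J\ge16L$ for large $n$. Since $R\ge2$, for each fixed $C$ we have

$$(CR)^LR^Kd\le e^{-L}\quad\text{for large }n.\tag{15}$$

Let $S$ be the largest radius in $[1,4R]$ with $\|(g,q)\|_S\le L/10$. It exists for large $n$ by (11). Then $\|F\|_S\le4e^{L/5}$. Since $\frac57e^{1/5}<1$, Lemma 4 and (15) give

$$\|F\|_{S/2}\le e^{-cL}.\tag{16}$$

**Lemma 10 (No earlier obstruction).** Under (14), $S=4R$ for infinitely many $n$.

*Proof.* Suppose otherwise. Then $\|(g,q)\|_S=L/10$ for all large $n$. Put $\beta=\|g\|_S$. Apply Lemma 6 first to $(g,q)$ and then to $g$, using $\|g\|_R\ge1$. This yields

$$\|(g,q)\|_{4S}\le4^KL,\qquad \|g\|_{4S}\le4^K\beta,\qquad\beta\ge\|g\|_1\ge R^{-K}.\tag{17}$$

Regard all functions as functions of $z/S$ when using the terms of Section C.2. By (17) and the Schwarz lemma, $g_1,\ 0,\ g_2-q,\ -q$ are exponents. By (16), $F$ is negligible.

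Group the terms of $F$ by equivalence of their exponents, and factor one exponential out of each group. The resulting coefficients are moderate, so by Lemma 9 they are negligible. Lemma 8 therefore applies.

A single class would give $\|(g,q)\|_S=o(L)$, which is false. The classes are thus $\{g_1,0\}$ and $\{g_2-q,-q\}$. In particular, $0$ and $-q$ are inequivalent, and $\phi_1,\phi_2$ are moderate and negligible. Hence $\phi_i\to0$ uniformly on $|z|\le tS$ for each $t<4$. Since $g_i(0)$ is real, $g_i$ is the principal logarithm of $1+\phi_i$ there, and $|\phi_i|\asymp|g_i|$.

Now normalize by $\beta$. By (17), the functions $\phi_i/\beta$ are moderate. They are not both negligible, because $\|(\phi_1,\phi_2)\|_S\asymp\beta$. On the other hand, (5) now gives $\|F\|_S\le C\beta e^{L/10}$. A second use of Lemma 4, with (17), yields

$$\|F/\beta\|_{S/2}\le(CR)^LR^Kd+C\left(\tfrac57e^{1/10}\right)^L.$$

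By (15), the function $F/\beta=\phi_1/\beta+e^{-q}\phi_2/\beta$ is negligible. This contradicts Lemma 9. $\square$

Pass to a subsequence with $S=4R$. By (16), $F\to0$ uniformly on $|z|\le2R$. On that disc,

$$u_1=e^{g_1},\qquad u_2=-(1+F),\qquad u_3=e^{g_2-q},\qquad u_4=-e^{-q}$$

are zero-free and sum exactly to zero. Rescale and apply Theorem 7.

Within a class, each harmonic function $\log|u_j/u_i|$ is locally bounded above and is bounded at zero. By Harnack's inequality it is locally bounded. By Lemma 8, indices 1 and 2 share a class, as do indices 3 and 4. Therefore

$$\operatorname{Re}g_1=\log|u_1/u_2|+o(1),\qquad \operatorname{Re}g_2=\log|u_3/u_4|$$

are bounded on $|z|\le3R/2$. Inequality (13) and the boundedness of $g(0)$ give $\|g\|_R=O(1)$. This contradicts (14) and proves Theorem 1. $\square$

## D Proof of Theorem 2

**Lemma 11 (Masking under an envelope).** There is $c_0>0$ with the following property. Let $(f,q)$ be interior, let $R\ge2$, and let $q$ be holomorphic near $|z|\le8R$. Suppose $0<\epsilon Re^{\|q\|_{8R}}\le c_0$, and put $\tilde f=f-\epsilon y$. Then $\mu(\tilde f)\le\mu(f)-c\epsilon$, and there is $\tilde q$ with $(\tilde f,\tilde q)\in\mathcal M$ such that:

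- the complete laws agree, if $J\le k(R)+1$;
- their KL divergence is at most $CR^{-2\lfloor k(R)\rfloor-2}$, otherwise.

*Proof.* For $c_0\le1$ we have $\epsilon t\le M_1(t)/2$, so $\tilde f\in\mathcal E(M_1)$. The derivative of the mean under a tilt is the variance, which is bounded below. This proves the claim about $\mu$.

Here $g_1=\epsilon(y-b)$ for some $b\in[-1,1]$. By (5), the logit $q+h$ gives $F\equiv0$ when

$$h=g_1-\log\{1-e^q(e^{g_1}-1)\}.$$

For small $c_0$, this function is real on $[-1,1]$, holomorphic near $|z|\le8R$, and satisfies $\|h\|_{8R}\le\eta:=\min(1,|a|)/16$. If $k(R)=\infty$, the envelope imposes nothing beyond radius $R$, so $q+h$ is admissible.

Otherwise let $h_n$ interpolate $h$ at $n\le k(R)+1$ nodes in $[-1,1]$, with repetitions allowed. By Cauchy's formula, a divided difference of order $j$ is at most $2\eta(4R)^{-j}$ in modulus. Newton's formula and (2) give, for $t\ge1$,

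$$\|h_n\|_t\le2\eta\sum_{j<n}2^{-j}(t/R)^j\le4\eta M_2(t),\qquad\|h_n\|_1\le4\eta.$$

Thus $q+h_n$ is admissible. If $J\le k(R)+1$, take the scores as nodes to obtain equal laws. Otherwise take $n=\lfloor k(R)\rfloor+1$ nodes at zero. Then $\|h-h_n\|_1\le R^{-n}$, and (10) applies. $\square$

For (i) and (ii), take $q=a$, $f=\epsilon y/2$ and $\epsilon=C\Delta$, with $C$ large enough that $\mu(f)=-\mu(\tilde f)\ge\Delta$. Apply Lemma 11 with $R=c/\Delta$, and then (3).

For (iii), put $R=9C_A/\Delta$. Suppose $|\mu(f)|\ge\Delta$ and an opposite model satisfies $d\le R^{-C_Ak(50R)}$. Theorem 1 and the Schwarz lemma give $\|g_1-g_1(0)\|_1\le2C_A/R$. Since $g_1$ has a zero in $[-1,1]$, it follows that $\|g_1\|_1\le4\Delta/9$. By (11), $|\mu(f)-\mu(\tilde f)|<\Delta$, a contradiction. Hence

$$D(\theta)\ge R^{-C_Ak(50R)},\tag{18}$$

and (3) proves (iii).

Finally, let $J=\infty$. If $M_2$ is finite everywhere, then so is $k$, and (iii) shows that the band rule stops at every model with $\mu\ne0$. Otherwise $k(c/\Delta)=\infty$ for small $\Delta$, and (i) excludes a $\delta$-correct rule. $\square$

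## E Proof of Theorem 3

Constants may now depend on $q$ and the class. Since $I\ge2D^2$, it suffices to bound $I$ from above and $D$ from below. The sample-size statements then follow from (3).

### E.1 Padé alternatives when $m>\varrho_2$

If $m=\infty$, the alternative $(f-C\Delta y,q)$ gives $I\le C'\Delta^2$. Now let $m$ be finite. Fix $\eta\in(0,1)$ and an integer $T>s$. Put $\ell=\log(1/\Delta)$ and

$$n_i=\left\lfloor(1-\eta)\frac{\varrho_i}{m-\varrho_i}\,\frac{\ell}{\log\ell}\right\rfloor,\qquad n=n_1+n_2.$$

The Padé polynomials of the exponential are

$$A_1(w)=\sum_{j=0}^{n_1}\frac{\binom{n_1}j}{\binom nj}\frac{w^j}{j!},\qquad
A_2(w)=\sum_{j=0}^{n_2}\frac{\binom{n_2}j}{\binom nj}\frac{(-w)^j}{j!}.$$

They satisfy the classical identity (Baker and Graves-Morris, 1996)

$$e^wA_2(w)-A_1(w)=\frac{(-1)^{n_2}w^{n+1}}{n!}\int_0^1x^{n_2}(1-x)^{n_1}e^{xw}\,dx.\tag{19}$$

Their $j$th coefficients are at most $1/j!$ in modulus. The ratio $n_1/n$ has a limit $\lambda$, so $A_1(w)\to e^{\lambda w}$ locally uniformly.

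For $\epsilon=C\Delta$ and $b\in[-1,1]$, define polynomials

$$\chi=\sum_{j=1}^T\frac{\{\epsilon(y-b)\}^j}{j!},\qquad
\psi_1=\chi A_1(-q),\qquad\psi_2=-\chi A_2(-q),\qquad
g_i=\sum_{j=1}^T\frac{(-1)^{j-1}\psi_i^j}{j}.$$

If $\varrho_1=0$, then $A_1=1$, and we use $g_1=\epsilon(y-b)$ instead. In both cases, on $[-1,1]$,

$$e^{g_i}-1=\psi_i+O(\epsilon^{T+1}),\qquad g_1=\epsilon(y-b)\{e^{-\lambda q}+o(1)\}.\tag{20}$$

*The decision.* The integral $\int p_fe^{-g_1}d\omega$ is at most one for $b=-1$ and at least one for $b=1$. Choose $b$ so that it equals one. Set $\tilde f=f-g_1$ and $\tilde q=q+g_1-g_2$. The $g_i$ then agree with the notation of (5), and

$$\mu(\tilde f)-\mu(f)=\int(y-b)(e^{-g_1}-1)\,p_f\,d\omega\le-c\epsilon.$$

A large enough constant in $\epsilon=C\Delta$ makes $\mu(\tilde f)<0$.

*Membership in the class.* For $\varrho_i>0$, put $t_i=\ell^{1/\varrho_i}$. Then $\|q\|_{t_i}\le X:=Ct_i^m$, and $X\ge n_i$. Therefore

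$$\|A_i(-q)\|_{t_i}\le\sum_{j\le n_i}\frac{X^j}{j!}\le\left(\frac{eX}{n_i}\right)^{n_i}=e^{(1-\eta+o(1))\ell}.$$

Since $\|\chi\|_{t_i}\le C\Delta t_i$, we obtain $\|g_i\|_{t_i}=o(1)$. The degree $\nu_i$ of $g_i$ is $o(\ell)$. For $t\ge t_i$, the growth bound for polynomials gives

$$\|g_i\|_t\le o(1)\,(t/t_i)^{\nu_i}\le o(1)\exp\left(\frac{\nu_i}{\varrho_i\ell}\,t^{\varrho_i}\right).$$

Thus $\|g_i\|_t\le o(1)M_i(t)$ uniformly in $t\ge1$. This also holds for the affine $g_1$ when $\varrho_1=0$. Since $\theta$ is interior, $\tilde\theta\in\mathcal M$ for small $\Delta$.

*The discrepancy.* By (5), (19) and (20), on $[-1,1]$,

$$|F|\le C\Delta\,\frac{C^n}{n!}+C\Delta^{T+1}=\Delta^{1+(1-\eta)(s-1)+o(1)}.$$

Apply (10) and let $\eta\downarrow0$ to get $I\le\Delta^{2s+o(1)}$.

### E.2 Matching separation when $m>\varrho_2$

Suppose that, for some $\eta>0$ and a sequence $\Delta\to0$, there are opposite models with $d\le\Delta^{s+\eta}$. Put $\beta=\|g\|_1$. By (11), $\beta\ge c\Delta$.

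*Step 1: localization.* For each fixed $R$, Theorem 1 eventually applies. The Schwarz lemma then shows that $g_i-g_i(0)\to0$ on the unit disc. Since $g_1$ has a zero there, $g_1\to0$. The bound $|\int(P_\theta-P_{\tilde\theta})d\omega|\le d$ gives a point of $[-1,1]$ at which $|F|\le Cd$. By (5), $g_2\to0$ as well. Thus $\beta\to0$.

In this subsection put $\ell=\log(1/\beta)$. Then $J\ge\ell/2$ eventually, and $d\le C\beta^{s+\eta}$. Lemma 4, with $L=\lfloor\kappa\ell\rfloor$, $t=2$ and fixed $S\ge4$, gives

$$\|F\|_2\le C^{\kappa\ell+1}\beta^{s+\eta}+C_S(3/S)^L.$$

Choose $\kappa<1/32$ small, and then $S$ large. Eventually

$$\|F\|_2\le\beta^{s+\eta/2}.\tag{21}$$

In particular $\|F\|_1=o(\beta)$, so (5) yields $\|g_1\|_1\asymp\|g_2\|_1\asymp\beta$.

*Step 2: growth profiles.* Taking limits along a nonprincipal ultrafilter, define

$$v_U(x)=\lim\ell^{-1}\log\|U\|_{\ell^x},\qquad x\ge0.$$

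These extended-real functions are nondecreasing and convex. Write $v_i=v_{g_i}$. Then $v_i(0)=-1$, and (11) gives $v_i(x)\le0$ for $x<1/\varrho_i$, with $1/0=\infty$. Convexity implies, for $0\le x<x'<1/\varrho_2$,

$$-1\le v_i(x)\le-1+\varrho_ix<0,\qquad
0\le\frac{v_i(x')-v_i(x)}{x'-x}\le\frac{\varrho_i}{1-\varrho_ix}.\tag{22}$$

On this range $v_i$ is continuous. Also $g_i\to0$ on the corresponding discs, so $v_{\phi_i}=v_i$.

Let $W=W(\phi_1,\phi_2;-q)$. Cauchy's estimates and $\log^+\|q'\|_{\ell^x}=o(\ell)$ give $v_W\le v_1+v_2$ on this range. By (5), also $W=W(F,\phi_2;-q)$. Hence $\|W\|_1\le C\|F\|_2\|\phi_2\|_2$, and (21) and (22) give

$$v_W(0)\le-1-s-\eta/2.\tag{23}$$

*Step 3: no cancellation at large radii.* We claim that

$$v_W(x)=v_1(x)+v_2(x)\qquad(1/m<x<1/\varrho_2).\tag{24}$$

Suppose the left side is smaller at some such $x$. Since $v_W$ is convex and bounded above, $v_W(x')<v_1(x)+v_2(x)$ for some $x'>x$.

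Apply Lemma 5 with radii $\ell^x,2\ell^x,4\ell^x$. By continuity of $v_i$, it gives a circle on which $\log|\phi_i|=\ell v_i(x)+o(\ell)$ uniformly. On that circle $W/(\phi_1\phi_2)$ is exponentially small in $\ell$. By (12), $\operatorname{osc}\operatorname{Re}q=o(\ell)$.

Since $x>1/m$, some nonzero Taylor coefficient $q_j$ has $jx>1$. By (13), the same oscillation is at least $|q_j|\ell^{jx}$. This contradiction proves (24).

*Step 4: return to the scores.* For $1/m<x<x'<1/\varrho_2$, convexity, (22) and (24) give

$$v_W(0)\ge v_W(x)-x\,\frac{v_W(x')-v_W(x)}{x'-x}\ge-2-\sum_{i=1}^2\frac{\varrho_ix}{1-\varrho_ix}.$$

Letting $x\downarrow1/m$ yields $v_W(0)\ge-1-s$, contrary to (23). Thus $D\ge\Delta^{s+o(1)}$, which completes part (i).

### E.3 The case $m\le\varrho_2$

Apply Lemma 11 with $\epsilon=C\Delta$ and $R=cR_\Delta$. For $m\ge1$, a small $c$ gives $e^{\|q\|_{8R}}\le\Delta^{-1/2}$. For $m=0$, both $\|q\|_{8R}$ and $\epsilon R$ are constant, and the latter is small when $c$ is. The hypothesis of the lemma holds in both cases. Since $k(R)\asymp R^{\varrho_2}$, we obtain the alias statement and

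$$\log(1/I)\ge cR_\Delta^{\varrho_2}\log R_\Delta.$$

For $m=0$, the required lower bound on $D$ is (18). Let $1\le m\le\varrho_2$, and put

$$\ell=\log(1/\Delta),\qquad R=K_1\ell^{1/m},\qquad L=\lceil K_2\ell^{\varrho_2/m}\rceil\ge K_2\ell.$$

We choose $K_1$ large and then $K_2$ large. Suppose $J\ge16L$ and an opposite model has $d\le R^{-3L}$.

For large $K_2$ we have $L\ge C_Ak(400R)$, so Theorem 1 applies at radius $8R$. It gives $\|\phi_i\|_{8R}\le C$, and hence $\|F\|_{8R}\le\exp(CK_1^m\ell)$. Increasing $K_2$ if necessary, Lemma 4 yields

$$\|F\|_{4R}\le e^{-L/4}\le\Delta^{K_2/4}.$$

By (11) and (5), $\|\phi_i\|_1\ge c\Delta$ for both $i$. Lemma 5, with radii $R,2R,4R$, gives a circle on which $|\log|\phi_i||\le C_1\ell$. Here $C_1$ is independent of $K_1$ and $K_2$.

For $K_2\ge8C_1$, we have $|F|\le|\phi_1|/2$ on this circle. Then (5) gives $|\operatorname{Re}q|\le3C_1\ell$ there. By (13), the leading coefficient of $q$ satisfies $|q_m|K_1^m\le6C_1$, which is false for large $K_1$.

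Therefore $D\ge R^{-3L}$, so $\log(1/D)\le CR_\Delta^{\varrho_2}\log R_\Delta$. This proves part (ii). $\square$
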